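# Composing Re-Identification, Attribute Inference, and Data Reconstruction Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy guarantee can be reported as a *risk curve*, which bounds the success of an attack after a release by a function of its baseline success. Kulynych et al. (2025) derived one such curve from $f$-differential privacy for singling out, attribute inference, and reconstruction. We ask what the curves of several releases imply about their joint risk when nothing else is known, and we answer exactly. Every risk curve describes a release that shrinks the target's anonymity set by a random factor, and the optimal adaptive composition rule for singling out and reconstruction multiplies these factors. It follows that no non-trivial risk curve obeys a square-root composition law. We also find the optimal rule, in closed form, for releases calibrated at a single baseline. Attribute inference follows a different optimal rule, under which leakage accumulates up to $1/\ln 2\approx1.44$ times as fast, and this constant is sharp. None of these results assumes differential privacy.

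## 1 Introduction

Data-protection guidelines are written in terms of re-identification, attribute inference, and reconstruction. Kulynych et al. (2025) connected all three to differential privacy (DP). They showed that an $f$-DP mechanism satisfies

$$\mathsf{succ}\le 1-f(\mathsf{base}), \tag{1}$$

where $\mathsf{succ}$ and $\mathsf{base}$ are the success rates of an attack with and without the release. They proposed to interpret and calibrate mechanisms through this curve, either as a whole or at a chosen baseline.

A person's record usually enters many releases. If all of them are DP, one can compose the DP guarantees and apply (1) at the end. A requirement stated in terms of risk, however, also admits mechanisms that are not DP. An exact count, for instance, satisfies $\mathsf{succ}\le2\,\mathsf{base}$. Anyone who approves releases by their risk therefore needs to know how the risk bounds themselves compose. Answers are known for scalar summaries, such as the largest ratio of success to baseline. To our knowledge, the question has not been posed for the curve.

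In this paper, we determine the optimal composition rules. Our main tool is a hint, given to the adversary, that turns any posterior into the prior restricted to a set. The hint leaves the worst-case success unchanged at every baseline. Composition then reduces to tracking one number, the mass of that set.

For example, take 100 releases, each with the risk curve of $0.1$-Gaussian DP. Each raises the success of an attack by at most 4 percentage points (pp). If the releases are in fact $0.1$-Gaussian DP, they jointly raise it by at most 39pp. If only their risk curves are known, the increase can exceed 86pp.

Our contributions are:

- An optimal adaptive composition theorem for arbitrary risk curves, tight at all baselines simultaneously (Theorem 3.5).
- A proof that no non-trivial curve admits square-root composition (Corollary 3.6).
- The optimal rule for releases calibrated at one baseline (Theorem 3.7).
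- The optimal rule for attribute inference, and a sharp comparison with the other two risks (Theorems 3.8 and 3.9).

## 2 Background

A dataset is a finite multiset of records from $\mathbb D$. A mechanism $M$ maps it to a random output $\theta$. All spaces are standard Borel, all maps are measurable, and logarithms are natural. We write $[m]=\{1,\dots,m\}$ and set $b/0=\infty$ for all $b\ge0$.

**Differential privacy.** A mechanism is $f$-DP if every level-$\alpha$ test between its outputs on neighbouring datasets has power at most $1-f(\alpha)$ (Dong et al., 2022). For $\varepsilon$-DP, the function $1-f$ is

$$R_\varepsilon(b)=\min\{e^\varepsilon b,\ 1-e^{-\varepsilon}(1-b)\}.$$

For $\mu$-Gaussian DP it is $\Phi(\Phi^{-1}(b)+\mu)$, and $k$ such releases are jointly $\mu\sqrt k$-Gaussian DP.

**Adaptive composition.** Release $t$ is $\theta_t\sim M_t(S;\theta_1,\dots,\theta_{t-1})$, computed with fresh randomness. The composition outputs $(\theta_1,\dots,\theta_k)$. A guarantee for $M_t$ must hold for every value of the earlier outputs.

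## 3 Composing Operational Privacy Risks

### 3.1 Threat Model

We use the strong adversary of Balle et al. (2022) and Kulynych et al. (2025). The adversary knows the mechanism and a partial dataset $\bar S$, and holds a prior $P$ on the remaining record $z$. When $\bar S$ is fixed, we abbreviate $M(\bar S\cup\{z\})$ to $M(z)$.

An *attack* consists of a prior $P$, a space of guesses $y$, a gain $q(z;y)\in[0,1]$, and a guessing rule $\mathcal A$. Its success and baseline are

$$\mathsf{succ}=\mathbb E_{z\sim P,\ \theta\sim M(z)}\,q(z;\mathcal A(\theta)),\qquad \mathsf{base}=\sup_y\mathbb E_{z\sim P}\,q(z;y).$$

Their difference is the *advantage*. Kulynych et al. prove (1) for all attacks of this form.

### 3.2 Notions of Risk

The three risks correspond to three kinds of gain.

- **Singling out (SPSO).** The prior has finite support. The guess is a predicate $p$ from a family of predicates that vanish on $\bar S$, and $q(z;p)=p(z)$.
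- **Reconstruction (SRR).** The guess is a record $\hat z$, and $q(z;\hat z)=\mathbb 1[\ell(z,\hat z)\le\gamma]$ for a loss $\ell$ and a threshold $\gamma$.
- **Attribute inference (SAI).** The guess is a value $\hat a$ of a finite-valued attribute $a$, and $q(z;\hat a)=\mathbb 1[a(z)=\hat a]$.

**Definition 3.1 ($R$-security).** A *risk curve* is a continuous concave function $R:[0,1]\to[0,1]$ with $R(1)=1$, extended by $1$ on $(1,\infty]$. A mechanism is *$R$-secure* if $\mathsf{succ}\le R(\mathsf{base})$ for every $\bar S$ and every attack. It is $R$-secure *against SPSO, SRR, or SAI* if this holds for the attacks of that kind.

Risk curves are exactly the functions $1-f$, so (1) says that $f$-DP implies $(1-f)$-security. Two of the three risks already capture all attacks.

**Proposition 3.2.** *Suppose that records carry an identifier in $\mathbb N$ which $M$ ignores. For every attack and every $\xi>0$, there are an SPSO attack and an SRR attack with baseline at most $\mathsf{base}+\xi$ and success at least $\mathsf{succ}-\xi$. Hence $R$-security, $R$-security against SPSO, and $R$-security against SRR are equivalent.*

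All proofs are in Appendix A.

### 3.3 Main Results: Optimal Composition

Suppose that a release tells the adversary only that $z$ lies in a set of prior mass $\tau$. An attack with baseline $b$ can then reach success $\min(1,b/\tau)$. By a classical representation of concave functions (Williamson, 1956), every risk curve is a mixture of such curves.

**Lemma 3.3.** *For every risk curve $R$ there is a random variable $\tau_R\in[0,1]$, unique in law, such that*

$$R(b)=\mathbb E\min(1,b/\tau_R).$$

*For $0<b<1$, it satisfies $\Pr[\tau_R\le b]=R(b)-bR'_+(b)$, where $R'_+$ is the right derivative.*

We call $\tau_R$ the *shrinkage* of $R$. The next lemma finds such a set inside an arbitrary mechanism.

**Lemma 3.4 (Anonymity sets).** *Let $z\sim P$ and $\theta\sim M(z)$. There are a hint $h$, drawn given $(z,\theta)$, and a set $B=B(\theta,h)$ containing $z$, with mass $w=P(B)$, such that:*

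1. *Given $(\theta,h)$ with $w>0$, the record has law $P(\cdot\mid B)$.*
2. *For every $b\in(0,1]$, some attack that sees only $\theta$ has baseline $b$ and success $\mathbb E\min(1,b/w)$.*

The first property lets us apply the guarantees of later releases. The second lets the guarantee of $M$ control $w$, although $M$ never outputs the hint.

**Theorem 3.5 (Optimal composition).** *If $M_t$ is $R_t$-secure for each $t\in[k]$, then the adaptive composition is $(R_1\circledast\cdots\circledast R_k)$-secure, where*

$$(R_1\circledast\cdots\circledast R_k)(b)=\mathbb E\min\Big(1,\ \frac{b}{\tau_{R_1}\cdots\tau_{R_k}}\Big) \tag{2}$$

*and the shrinkages are independent. Conversely, for any $R_1,\dots,R_k$ there are non-adaptive $R_t$-secure mechanisms whose composition admits, for every $b$, an attack with baseline at most $b$ and success equal to (2).*

By Proposition 3.2, the rule is also optimal for SPSO alone and for SRR alone.

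**Baseline-independent guarantees.** Under Gaussian DP, small advantages grow like $\sqrt k$. One might hope that some shape of risk curve retains this behaviour. None does.

**Corollary 3.6.** *Let $\eta=\max_b(R(b)-b)$ and $\eta_k=\max_b(R^{\circledast k}(b)-b)$. Then*

$$1-(1-\eta)^{k/2}\ \le\ \eta_k\ \le\ 1-(1-\eta)^k.$$

**Calibration at one baseline.** Let $0<b_0<s_0<1$. Call a mechanism *$(b_0,s_0)$-calibrated* if, for every $\bar S$, all attacks with baseline at most $b_0$ have success at most $s_0$.

**Theorem 3.7.** *Let $r=s_0/b_0$ and $\psi(x)=(1-rx)/(1-x)$. Over all adaptive compositions of $k$ $(b_0,s_0)$-calibrated mechanisms, the largest success at baseline at most $b\in(0,1]$ is $1$ if $r^kb\ge1$. Otherwise it is*

$$1-(1-b)\prod_{j=0}^{k-1}\psi\big(\max(b_0,r^jb)\big). \tag{3}$$

For $b\ge b_0$ the product telescopes, and the largest success is $\min(1,r^kb)$. As $b\to0$, it tends to $1-\big(\frac{1-s_0}{1-b_0}\big)^k$.

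**Attribute inference.** Security against SAI is a weaker requirement, and it has its own rule. For $i,j\in[m]$, let

$$H_m(i,j)=\frac m{ij}\left(1-\binom{m-j}{i}\Big/\binom mi\right).$$

This is the chance of identifying the target among $i$ random candidates after a population of $m$ has been narrowed to $j$. Let $\Pi_m(R)$ be the set of distributions $\pi$ on $[m]$ such that

$$\sum_j\pi_jH_m(i,j)\le R(1/i)\quad\text{for all } i\in[m].$$

It contains the point mass at $m$. Define an operator on sequences by

$$(T_RW)(m)=\max_{\pi\in\Pi_m(R)}\sum_j\pi_jW(j).$$

**Theorem 3.8.** *Over all adaptive compositions in which $M_t$ is $R_t$-secure against SAI, the largest SAI success at baseline at most $1/m$ is $(T_{R_1}\cdots T_{R_k}W_0)(m)$, where $W_0(j)=1/j$.*

**Rates of accumulation.** To compare the two rules, we ask how small a baseline $k$ releases can overcome. Define

$$\Lambda(R)=\mathbb E\log\frac1{\tau_R}=\int_0^1\frac{R(b)-b}{b}\,db.$$

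This is the area under the advantage curve when the baseline is drawn on a logarithmic axis.

For attribute inference, let $\varphi_i(\tau)=\int_0^1(1-\tau u)^{i-1}du$. Let $\mathcal C(R)$ be the set of laws on $[0,1]$ with $\mathbb E\varphi_i(\tau)\le R(1/i)$ for all $i\ge1$, and put

$$\Lambda_{\rm SAI}(R)=\sup_{\mathcal C(R)}\ \mathbb E\log\frac1\tau .$$

**Theorem 3.9.** *Suppose that $\Lambda(R)<\infty$. Fix $c>0$, consider the baseline $1/\lceil e^{kc}\rceil$, and let $k\to\infty$.*

1. *The largest success after $k$ releases that are $R$-secure tends to $1$ if $c<\Lambda(R)$, and to $0$ if $c>\Lambda(R)$.*
2. *The largest SAI success after $k$ releases that are $R$-secure against SAI has the same limits, with threshold $\Lambda_{\rm SAI}(R)$.*
3. *We have $\Lambda(R)\le\Lambda_{\rm SAI}(R)\le\Lambda(R)/\log2$, and the constant $1/\log 2$ cannot be lowered.*

In particular, Theorem 3.5 becomes false if both its hypothesis and its conclusion are restricted to SAI. The three risks share the bound (1), but only two of them share a composition rule.

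### 3.4 Discussion of the Theoretical Results

**Computing the bounds.** By (2), the non-negative variables $\log(1/\tau_{R_t})$ add. An accountant can therefore convolve their laws, as is done with privacy loss distributions. Rounding the variables upward preserves validity. Theorem 3.8 requires at most $km$ linear programs, each with at most $m$ variables.

**The cost of reporting only the curve.** Let $R=1-f$ with $R(0)=0$. If the releases are known to be $f$-DP, we can compose first and apply (1) afterwards. By Stein's lemma, the resulting bound has threshold $K(R)=\int_0^1R'\log R'$. This is the Kullback–Leibler divergence of the density $R'$ from the uniform density.

Our $\Lambda(R)$ is the *channel simulation divergence* of the same pair. Goc and Flamich (2024) show that $K\le\Lambda\le K+\log(1+K)+O(1)$. In relative terms, little is lost by summarizing a large release by its curve. The loss is severe for many small releases, such as the steps of DP-SGD, which should be composed in $f$-DP first.

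## 4 Evaluation

All numbers in this section are evaluations of explicit formulas.

### 4.1 Bounds Comparison

**Two releases.** Let $R(b)=\sqrt b$. Its ratio of success to baseline is unbounded, so maximal leakage gives no guarantee. By Lemma 3.3, $\log(1/\tau_R)$ is zero with probability $1/2$, and otherwise exponential with mean $2$. We compare (2) with three standard styles of argument. The first follows Esposito et al. (2021). The third adds the intercepts and multiplies the slopes of tangent lines, as in Dwork et al. (2015).

| Method | Bound on success | At $b=10^{-6}$ |
|---|---|---|
| Rényi moments | $\min_{0<\rho<1/2}\,b^\rho\big(\frac{1-\rho}{1-2\rho}\big)^2$ | 0.035 |
| Iterating the curve | $b^{1/4}$ | 0.032 |
| Tangent lines | $3(b/16)^{1/3}$ | 0.012 |
| Theorem 3.5 (exact) | $\sqrt b\,\big(1+\frac14\log\frac1b\big)$ | 0.0045 |

**Many releases.** The shrinkage of $R_\varepsilon$ is $1/(1+e^\varepsilon)$ with probability $1-e^{-\varepsilon}$, and $1$ otherwise. For small $\varepsilon$, this curve thus permits disclosing about one bit exactly, with probability about $\varepsilon$. The rates per release are as follows (see Appendix A.5).

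| Known about each release | Rate | $\varepsilon=0.1$ | $\varepsilon=1$ | $\varepsilon=5$ |
|---|---|---|---|---|
| $\varepsilon$-DP | at most $\varepsilon\tanh(\varepsilon/2)$ | 0.005 | 0.46 | 4.93 |
| $R_\varepsilon$-secure | $(1-e^{-\varepsilon})\log(1+e^\varepsilon)$ | 0.071 | 0.83 | 4.97 |
| $R_\varepsilon$-secure against SAI | $\varepsilon$ | 0.1 | 1 | 5 |

### 4.2 Case Studies

**Approving releases by their curves.** The curve of $0.1$-Gaussian DP has $\eta=2\Phi(0.05)-1\approx0.0399$. For 100 releases, DP accounting bounds the advantage by $2\Phi(0.5)-1\approx0.383$. From the curves alone, Corollary 3.6 places the worst case between $0.86$ and $0.99$.

**Approving releases at one baseline.** In their query-answering study, Kulynych et al. require advantage at most $0.2$ at baseline $0.1$. Suppose that several curators each meet this requirement on overlapping data. Theorem 3.7 applies with $r=3$. At the same baseline, two releases can allow success $0.9$, and three can allow certain success.

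## 5 Related Work

Bounds on attack success under DP are given by Balle et al. (2022), Kulynych et al. (2025), Swanberg et al. (2025), and Kulynych and Asoodeh (2026). Their application to repeated releases rests on the composition of DP (Kairouz et al., 2015; Dong et al., 2022). We take the risk bound itself as the hypothesis. Cohen and Nissim (2020) showed that singling-out security for i.i.d. datasets fails to compose. Theorem 3.5 shows that the strong-adversary version, required for all priors, does compose. Recent composition results for PAC privacy (Zhu et al., 2026) and Pufferfish privacy (Bai et al., 2026) start from other guarantees.

Our attacks are the gain functions of quantitative information flow (Alvim et al., 2012). The largest ratio and the largest difference between success and baseline correspond to multiplicative and additive capacities (Alvim et al., 2014). The logarithm of the former is maximal leakage, which composes additively (Issa et al., 2020). This is the case of constant shrinkages in (2). The upper bound in Corollary 3.6 parallels the product rule for Bayes security (Chatzikokolakis et al., 2023). Kawamoto et al. (2017) bound the leakage of compositions for given priors and gains.

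In coding terms, SAI is the decoding of a message, and general attacks correspond to non-signalling codes (Matthews, 2012). Barman and Fawzi (2018) show that the two success probabilities are within a factor $1-1/e$ for a single channel. Theorem 3.9 instead compares the exponents that the two kinds of guarantee permit.

The hint in Lemma 3.4 is the auxiliary variable of slice sampling (Neal, 2003). The same layering underlies layered entropy (Hegazy and Li, 2022; Li, 2025) and the width function of Goc and Flamich (2024). Our contribution is its use to obtain optimal composition rules. The extremal strategy in Theorem 3.7 is a form of bold play (Dubins and Savage, 1965).

## 6 Concluding Remarks

Risk curves have an exact composition theory of their own, in which releases of anonymity sets are the worst case.

**Optimality.** Our bounds are optimal given the stated guarantees. Particular mechanisms can compose much better. A curator who has a DP guarantee should therefore publish it together with the risk curve.

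**Scope.** The guarantees must hold for every prior, because each release changes the prior that the next one faces. We treat one target record and curves fixed in advance. For SAI, our exact answer covers baselines of the form $1/m$ and is given by a recursion.

## References

- Alvim, Chatzikokolakis, Palamidessi, Smith. Measuring information leakage using generalized gain functions. CSF, 2012.
- Alvim, Chatzikokolakis, McIver, Morgan, Palamidessi, Smith. Additive and multiplicative notions of leakage, and their capacities. CSF, 2014.
- Bai, He, Gu, Kifer, Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
- Balle, Cherubin, Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
- Barman, Fawzi. Algorithmic aspects of optimal channel coding. IEEE Trans. Inf. Theory, 2018.
- Chatzikokolakis, Cherubin, Palamidessi, Troncoso. Bayes security: A not so average metric. CSF, 2023.
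- Cohen, Nissim. Towards formalizing the GDPR's notion of singling out. PNAS, 2020.
- Dong, Roth, Su. Gaussian differential privacy. JRSS B, 2022.
- Dubins, Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- Esposito, Gastpar, Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. IEEE Trans. Inf. Theory, 2021.
- Goc, Flamich. On channel simulation with causal rejection samplers. arXiv:2401.16579, 2024.
- Hegazy, Li. Randomized quantization with exact error distribution. ITW, 2022.
- Issa, Wagner, Kamath. An operational approach to information leakage. IEEE Trans. Inf. Theory, 2020.
- Kairouz, Oh, Viswanath. The composition theorem for differential privacy. ICML, 2015.
- Kawamoto, Chatzikokolakis, Palamidessi. On the compositionality of quantitative information flow. LMCS, 2017.
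- Kulynych, Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.
- Kulynych, Gomez, Kaissis, Hayes, Balle, Calmon, Raisaro. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. NeurIPS, 2025.
- Li. Discrete layered entropy, conditional compression and a tighter strong functional representation lemma. arXiv:2501.13736, 2025.
- Matthews. A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes. IEEE Trans. Inf. Theory, 2012.
- Neal. Slice sampling. Ann. Statist., 2003.
- Swanberg, Annamalai, Hayes, Balle, Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2025.
- Williamson. Multiply monotone functions and their Laplace transforms. Duke Math. J., 1956.
- Zhu, Sridhar, Devadas. Private prediction via PAC privacy. arXiv:2601.14033, 2026.

## A Omitted Proofs

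### A.1 Auxiliary Results

**Proof of Proposition 3.2.** Let the attack have baseline $b$ and success $s$. Draw $z_1,\dots,z_m$ independently from $P$ and $I$ uniformly from $[m]$. Let $y=\mathcal A(M(z_I))$. Form a list by including each index $i$ independently with probability $q(z_i;y)$.

The list contains $I$ with probability $s$. Given $(I,z_I,y)$, the other indices are included independently, each with probability at most $b$. For large $m$, Chebyshev's inequality shows that the list is longer than $(b+\xi)m$ with probability at most $\xi$. In that event, replace it by the empty list.

Fix the records and the adversary's coins so that the success is at least $s-\xi$. Give the records distinct identifiers that do not occur in $\bar S$. Under the uniform prior on these records, the lists of length at most $(b+\xi)m$ are predicates of weight at most $b+\xi$. This is the SPSO attack.

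For SRR, encode these finitely many lists by distinct records $\hat z$, and let all other records encode the empty list. Take $\gamma=0$, and let $\ell(z,\hat z)$ be $0$ if $z$ is in the encoded list and $1$ otherwise. The equivalences follow from the continuity of $R$. ∎

**Proof of Lemma 3.3.** The extended curve is concave and non-decreasing on $[0,\infty)$. Let $\nu$ be the measure on $(0,1]$ with $\nu((b,1])=R'_+(b)$. Then

$$R(b)=R(0)+\int\min(b,t)\,\nu(dt).$$

The measure $R(0)\delta_0+t\,\nu(dt)$ has mass $R(1)=1$, and it is the required law. For any representing variable $\tau$, we have $R'_+(b)=\mathbb E[\tau^{-1}\mathbb 1[\tau>b]]$. This gives the formula for the distribution function, and hence uniqueness. ∎

**Proof of Lemma 3.4.** Let $Q$ be the law of $\theta$. Take the Lebesgue decomposition of the law of $(z,\theta)$ with respect to $P\times Q$. Let $\lambda$ be a finite density of the absolutely continuous part, and let $Z$ be a $(P\times Q)$-null set that carries the singular part. By Fubini's theorem, after removing a $Q$-null set of outputs from $Z$, every section $Z_\theta$ is $P$-null. Redefine $\lambda=\infty$ on $Z$.

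Draw $U$ uniformly from $(0,1)$ and put

$$h=U\lambda(z,\theta),\qquad B=\{z':\lambda(z',\theta)\ge h\}.$$

On $\{h<\infty\}$, the triple $(z,\theta,h)$ has density $\mathbb 1[0<h\le\lambda(z,\theta)]$ with respect to $P\times Q\times\mathrm{Leb}$. Thus, on this event, $w>0$ almost surely and $z$ has conditional law $P(\cdot\mid B)$. On $\{h=\infty\}$ we have $w=0$. This proves the first property.

For the second, let $u(\theta)=\inf\{u\ge0:P(\lambda(\cdot,\theta)>u)\le b\}$, which is finite. Use $\theta$ itself as the guess. Let $q(z;\theta)$ be $1$ if $\lambda>u(\theta)$ and $0$ if $\lambda<u(\theta)$. On ties, choose a constant in $[0,1]$ that makes $\mathbb E_Pq(\cdot;\theta)=b$.

If $h>u(\theta)$, then $q=1$ on $B$ and $w\le b$. If $h\le u(\theta)$, then $q=0$ outside $B$ and $w\ge b$. In both cases the conditional success given $(\theta,h)$ is $\min(1,b/w)$. ∎

The next two lemmas give the upper and lower bounds for both Theorems 3.5 and 3.7.

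**Lemma A.1.** *Let $V=1$ on $[1,\infty]$. Suppose that, for every output $\theta$ of $M$ and every $x>0$, attacks on $M'(\cdot;\theta)$ with baseline at most $x$ have success at most $V(x)$. Then an attack on the composition with prior $P$ and baseline at most $b>0$ has success at most $\mathbb EV(b/w)$, where $w$ is given by Lemma 3.4.*

*Proof.* Condition on $(\theta,h)$. If $w=0$, bound the success by $1$. Otherwise $z\sim P(\cdot\mid B)$, and the second output has law $M'(z;\theta)$ because it uses fresh randomness. Every guess $y$ has expected gain at most $\mathbb E_Pq(\cdot;y)/w\le b/w$ under this prior. The conditional success is therefore at most $V(b/w)$. ∎

For the lower bounds, let $\mathbb D=(\mathbb R/\mathbb Z)^k$, and let $x_t$ be the sum of the $t$-th coordinates of all records. The $t$-th *arc mechanism* draws $\tau_t\in[0,1]$ from a prescribed law and $U_t$ uniformly from $[0,1]$. It outputs $(\tau_t,\ x_t-\tau_tU_t \bmod 1)$. The prescribed law may depend on $\tau_1,\dots,\tau_{t-1}$.

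**Lemma A.2.** *An arc mechanism is $R$-secure for $R(b)=\mathbb E\min(1,b/\tau_t)$, with the expectation under its prescribed law. For every $b$, some attack on the $k$ arc mechanisms has baseline at most $b$ and success $\mathbb E\min(1,b/v)$, where $v=\tau_1\cdots\tau_k$.*

*Proof.* Given $\tau_t>0$, the second output has density at most $1/\tau_t$ on every dataset. An attack with baseline $b$ therefore has conditional success at most

$$\frac1{\tau_t}\int_0^1\mathbb E_P\,q(z;\mathcal A(\tau_t,y))\,dy\le \frac b{\tau_t}.$$

The conditional success is also at most $1$, which proves the first claim.

For the second, take $\bar S$ empty and $P$ uniform. The outputs determine a product $C$ of closed arcs that contains $z$ and has volume $v$. The gain $q(z;C)=\min(1,b/v)\,\mathbb 1[z\in C]$ has baseline at most $b$ and the stated success. ∎

### A.2 Composition of Risk Curves

**Proof of Theorem 3.5.** We use induction on $k$. The case $k=1$ is Lemma 3.3. Let $\tau'=\tau_{R_2}\cdots\tau_{R_k}$, and apply Lemma A.1 with $M=M_1$ and $V(x)=\mathbb E\min(1,x/\tau')$. For an attack with baseline at most $b>0$,

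$$\mathsf{succ}\le\mathbb E_{\tau'}\mathbb E_w\min\Big(1,\frac{b/\tau'}{w}\Big)\le\mathbb E_{\tau'}R_1(b/\tau')=\mathbb E\min\Big(1,\frac b{\tau_{R_1}\tau'}\Big).$$

The second inequality is trivial when $b/\tau'\ge1$. Otherwise it follows from the second property in Lemma 3.4 and the security of $M_1$. Baseline zero follows by continuity. For the converse, apply Lemma A.2 with $\tau_t$ distributed as $\tau_{R_t}$. ∎

**Proof of Corollary 3.6.** For $b,\tau\in[0,1]$, we have $\min(1,b/\tau)-b\le1-\tau$. Hence $\mathbb E\tau_R\le1-\eta$. For $b>0$, we also have $1-\min(1,b/v)\le v/(4b)$, because $(v-2b)^2\ge0$. Therefore

$$R^{\circledast k}(b)-b\ge1-b-\frac{(1-\eta)^k}{4b}.$$

Taking $b=(1-\eta)^{k/2}/2$ gives the lower bound. If $\eta=1$, let $b\to0$ instead.

For the upper bound, note that $R\le\hat R$ for $\hat R(b)=\min(1,b+\eta)$. The shrinkage of $\hat R$ is $0$ with probability $\eta$, and $1-\eta$ otherwise. The two directions of Theorem 3.5 give

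$$R^{\circledast k}(b)\le\hat R^{\circledast k}(b)=\min\big(1,\ b+1-(1-\eta)^k\big).\qquad∎$$

### A.3 Calibration at One Baseline

**Proof of Theorem 3.7.** Put $F_k(b)=(1-b)\prod_{j<k}\psi(\max(b_0,r^jb))$ for $b<r^{-k}$, and $F_k(b)=0$ otherwise. We show that the least failure probability is $F_k(b)$.

*Concavity.* The function $\psi$ is positive and decreasing on $[0,1/r)$, and $b_0<1/r$. Each factor of the product is thus $\min(\psi(b_0),\psi(r^jb))$, and the first option is the smaller one for an initial segment of indices. Telescoping the remaining factors gives

$$F_k(b)=\min_{0\le j\le k}\ \psi(b_0)^j\,\frac{(1-b)(1-r^kb)}{1-r^jb},\qquad b<r^{-k}.$$

With $u=1-r^jb>0$, the fraction equals an affine function of $u$ minus $(r^j-1)(r^{k-j}-1)/(r^ju)$. It is therefore concave, and so $F_k$ is concave on $[0,r^{-k})$.

*Upper bound on success.* We use induction on $k$. The case $k=0$ is the definition of the baseline. Assume that $r^kb<1$, since otherwise there is nothing to prove. Let $c'=r^{k-1}b$ and $c=\max(b_0,c')$. For $N\in[1,\infty]$,

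$$F_{k-1}(bN)\ge F_{k-1}(b)\frac{(1-c'N)_+}{1-c'}\ge F_{k-1}(b)\frac{(1-cN)_+}{1-c}.$$

The first inequality uses the concavity and non-negativity of $F_{k-1}$. The second holds because $(1-xN)_+/(1-x)$ is non-increasing in $x\in(0,1)$.

Let $N=1/w$, with $w$ obtained from the first release. Lemma 3.4 and calibration give $\mathbb E\min(1,b_0N)\le s_0$. Since $c\ge b_0$, we get $\mathbb E\min(1,cN)\le(c/b_0)s_0=rc$. By Lemma A.1, the failure probability is at least

$$\mathbb EF_{k-1}(bN)\ge F_{k-1}(b)\,\frac{1-rc}{1-c}=F_k(b).$$

*Attainment.* We use arc mechanisms and the attack of Lemma A.2. The constant shrinkage $1/r$ is calibrated. If $r^kb\ge1$, using it throughout gives success $1$.

Otherwise, with $i$ releases left and no win so far, put $c=\max(b_0,r^{i-1}b)$. With probability $\psi(c)$ take $\tau=1$. With the remaining probability declare a *win*, and take $\tau=c$ if $r^{i-1}b\ge b_0$, or $\tau=0$ if not. This release is calibrated, because

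$$\mathbb E\min(1,b_0/\tau)=\psi(c)\,b_0+(1-\psi(c))\,b_0/c=s_0.$$

After a win, use $\tau=1/r$ in all remaining releases. Then $v\le b$, and the attack has gain $1$. Without a win, $v=1$ and the gain is $b$. The success is thus exactly (3). ∎

### A.4 Attribute Inference

Fix $\bar S$. In the *index game*, the adversary chooses records $z_1,\dots,z_m$, with repeats allowed. It then observes $M(z_I)$ for a uniform $I\in[m]$ and guesses $I$. Let $\sigma_M(m)$ be the supremum of its success probability.

**Lemma A.3.** *An SAI attack with baseline at most $1/m$ has success at most $\sigma_M(m)$. Moreover, $M$ is $R$-secure against SAI if and only if $\sigma_M(m)\le R(1/m)$ for all $m$ and all $\bar S$.*

*Proof.* Consider an SAI attack with baseline at most $b$, and let $m=\lfloor1/b\rfloor$. The law of the attribute lies in the polytope of probability vectors with entries at most $b$. Each vertex has $m$ entries equal to $b$ and at most one further non-zero entry. It is thus a mixture of uniform laws on $m$ and $m+1$ values, with weights $\kappa$ and $1-\kappa$ satisfying

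$$\frac\kappa m+\frac{1-\kappa}{m+1}=b.$$

We can therefore generate the target in three steps. Draw such a set of attribute values, draw one record from $P$ conditioned on each value, and pick one of these records uniformly. This gives

$$\mathsf{succ}\le\kappa\,\sigma_M(m)+(1-\kappa)\,\sigma_M(m+1).$$

For $b=1/m$ we have $\kappa=1$, which is the first claim. The concavity of $R$ gives the "if" direction.

Conversely, the optimal success for a given tuple is $\frac1m\int\max_jdM(z_j)$. If the tuple has $i$ distinct records, this is $i/m$ times the optimal success on those $i$ records. The latter game is an SAI attack with baseline $1/i$. The success is thus at most

$$\tfrac im R(1/i)\le R(1/m), \tag{4}$$

where we used concavity and $R(0)\ge0$. ∎

**Proof of Theorem 3.8.** Fix a $j$-set $B\subseteq[m]$ and an element $I\in B$. Let $A$ be a uniform $i$-set containing $I$. Then

$$\mathbb E\,|A\cap B|^{-1}=H_m(i,j). \tag{5}$$

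To see this, let $A'$ be an unconditioned uniform $i$-set, and take expectations in $\mathbb 1[A'\cap B\neq\emptyset]=\sum_{x\in A'\cap B}|A'\cap B|^{-1}$.

*Upper bound.* By Lemma A.3, it suffices to bound the index game. We use induction on $k$, with value $W_0(m)=1/m$ for $k=0$. Put $W=T_{R_2}\cdots T_{R_k}W_0$.

Apply the construction of Lemma 3.4 to the first release, treating $I$ as the record. Let $\pi$ be the law of $|B|$. Given $(\theta,h)$, the index is uniform on $B$. By induction, the success is at most $\sum_j\pi_jW(j)$. It remains to show that $\pi\in\Pi_m(R_1)$.

Draw a uniform $i$-set $A$ containing $I$, independently of $(\theta,h)$ given $I$. Given $(\theta,h,A)$, the index is uniform on $A\cap B$. Consider the rule that sees only $(\theta,A)$ and outputs a maximizer of $\lambda(\cdot,\theta)$ over $A$. Its output lies in $A\cap B$, because $B$ is a superlevel set of $\lambda$ that meets $A$. By (5), its success is $\sum_j\pi_jH_m(i,j)$. Given $A$, this is an index game with $i$ candidates, so the success is at most $R_1(1/i)$.

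*Attainment.* Let $\mathbb D=\mathbb Z_m$, let $x$ be the sum of the records, and put $B_0=\mathbb Z_m$. Release $t$ proceeds as follows.

1. If $x\notin B_{t-1}$, replace $x$ by the least element of $B_{t-1}$.
2. Draw $J_t$ from a distribution $\pi\in\Pi_{|B_{t-1}|}(R_t)$ that attains the maximum at this step of the recursion.
3. Output a uniform $J_t$-subset $B_t\subseteq B_{t-1}$ containing $x$.

Consider $i$ candidates that give distinct values in $B_{t-1}$. The posterior is uniform on those whose value lies in $B_t$. By symmetry and (5), the optimal success is $\sum_j\pi_jH_{|B_{t-1}|}(i,j)\le R_t(1/i)$. Candidates with repeated values are covered by (4). By Lemma A.3, the release is $R_t$-secure against SAI.

Finally, take $\bar S$ empty, $P$ uniform, and $a(z)=z$. Given the outputs, $z$ is uniform on $B_k$. The success is $\mathbb E[1/J_k]=(T_{R_1}\cdots T_{R_k}W_0)(m)$. ∎

### A.5 Rates of Accumulation

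**Proof of Theorem 3.9.** The two expressions for $\Lambda$ agree because $\int_0^1(\min(1,b/\tau)-b)\,db/b=\log(1/\tau)$. Part 1 follows from Theorem 3.5 and the law of large numbers.

For the other parts, note that $\varphi_i(\tau)=\mathbb E[1/(1+X)]$ with $X\sim\mathrm{Bin}(i-1,\tau)$, and that $i\varphi_i(\tau)=\sum_{j<i}(1-\tau)^j$. Together with Jensen's inequality, these give

$$\frac1{1+(i-1)\tau}\le\varphi_i(\tau)\le\min\Big(1,\frac1{i\tau}\Big). \tag{6}$$

*Part 2, below the threshold.* Choose a law in $\mathcal C(R)$ with $\mathbb E\log(1/\tau)>c$. Form $B$ by drawing $\tau$, keeping the target, and keeping each other element independently with probability $\tau$. By (5), the law of $|B|$ satisfies $\sum_j\pi_jH_m(i,j)=\mathbb E\varphi_i(\tau)$. It thus lies in $\Pi_m(R)$ for every $m$.

Use this law at every step, starting from $m=\lceil e^{kc}\rceil$. The success is

$$\mathbb E\varphi_m(\tau_1\cdots\tau_k)\ge\mathbb E\,\frac1{1+m\tau_1\cdots\tau_k},$$

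which tends to $1$ by the law of large numbers.

*Part 2, above the threshold.* We first show that if $J\sim\pi\in\Pi_m(R)$, then the law of $J/m$ lies in $\mathcal C(R)$. Play the index game against the subset mechanism of Appendix A.4, with $i$ independent uniform records. Guess uniformly among the indices whose record lies in the released set. The success is $\mathbb E\varphi_i(J/m)$, and it is at most $R(1/i)$.

Next, every law in $\mathcal C(R)$ has $\Pr[\tau\le1/i]\le2R(1/i)$ by (6). Taking $i=\lfloor e^x\rfloor\ge e^x/2$ and using concavity gives

$$\Pr[\log(1/\tau)\ge x]\le4R(e^{-x}),\qquad x\ge0.$$

The right side has integral $4(1+\Lambda(R))<\infty$.

Let $J_0=m,J_1,\dots,J_k$ be the optimal chain from Appendix A.4, and put $L_t=\log(J_{t-1}/J_t)$. Given the past, $L_t$ has mean at most $\Lambda_{\rm SAI}$ and obeys this tail bound. Fix $\xi,D>0$. Apply Chebyshev's inequality to the martingale part of $\sum_t\min(L_t,D)$, and Markov's inequality to $\sum_t(L_t-D)_+$. We obtain

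$$\Pr\Big[\sum_tL_t>k(\Lambda_{\rm SAI}+2\xi)\Big]\le\frac{D^2}{k\xi^2}+\frac4\xi\int_D^\infty R(e^{-x})\,dx.$$

Letting $k\to\infty$ and then $D\to\infty$ shows that the left side tends to zero. The success is the expectation of $1/J_k=\exp(\sum_tL_t)/m\le1$. It therefore tends to zero when $c>\Lambda_{\rm SAI}$.

*Part 3, the inequalities.* By (6), the law of $\tau_R$ lies in $\mathcal C(R)$, so $\Lambda\le\Lambda_{\rm SAI}$. For the other direction, the power series of the logarithm gives

$$\sum_{i\ge2}\frac{\varphi_i(\tau)}{i-1}=\int_0^1\log\frac1{\tau u}\,du=1+\log\frac1\tau.$$

Consequently,

$$\Lambda_{\rm SAI}\le\sum_{i\ge2}\frac{R(1/i)}{i-1}-1=\mathbb E\,G(1/\tau_R),\qquad G(N)=\sum_{i\ge2}\frac{\min(1,N/i)}{i-1}-1.$$

We have $G(1)=0$. For integers $N\ge1$,

$$G(N+1)-G(N)=\frac1N\le\log_2\Big(1+\frac1N\Big).$$

Hence $G(N)\le\log_2N$ at the integers. Since $G$ is affine between consecutive integers and the logarithm is concave, this holds for all real $N\ge1$. Thus $\Lambda_{\rm SAI}\le\Lambda/\log2$.

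*Part 3, sharpness.* We can write

$$R_\varepsilon(b)=e^{-\varepsilon}b+(1-e^{-\varepsilon})\min\big(1,(1+e^\varepsilon)b\big),$$

so $\Lambda(R_\varepsilon)=(1-e^{-\varepsilon})\log(1+e^\varepsilon)$.

The constant $\tau=e^{-\varepsilon}$ belongs to $\mathcal C(R_\varepsilon)$. Indeed, (6) gives $\varphi_i(\tau)\le e^\varepsilon/i$. The inequality $1/(1+x)\le1-x/i$ on $[0,i-1]$ gives $\varphi_i(\tau)\le1-e^{-\varepsilon}(1-1/i)$.

Conversely, $i\varphi_i(\tau)$ increases to $1/\tau$, so every law in $\mathcal C(R_\varepsilon)$ has $\mathbb E[1/\tau]\le e^\varepsilon$. Jensen's inequality then gives $\Lambda_{\rm SAI}(R_\varepsilon)=\varepsilon$. The ratio $\Lambda_{\rm SAI}(R_\varepsilon)/\Lambda(R_\varepsilon)$ tends to $1/\log2$ as $\varepsilon\to0$. ∎
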